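# Minimax estimation of high-dimensional central subspaces by integral transforms, for smooth strongly log-concave and related predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral transform method estimates the central mean and central subspaces without a model for the link, but it relies on a $p$-variate density estimate. We show that the resulting curse of dimensionality can be avoided. We assume that the unknown log density has a bounded Hessian and that the predictors have bounded covariance under every Gaussian weighting. This covers smooth strongly log-concave laws and many multimodal laws. The link may be nonsmooth and the structural dimension $q$ is unrestricted. If the smallest nonzero eigenvalue of a normalized candidate matrix is at least $\tau/q$ and $n\le e^p$, a polynomial-time estimate has trace correlation error $O\{\log p/(\tau\log n)\}$. This order is minimax when $\sqrt p\le q\le p/2$, $q$ is large, $q\le n\le\exp(q^{1/4})$ and $\tau$ is below a fixed constant. The main tool is a dimension-free Jackson inequality, which holds with the exact Gaussian constant for every strongly log-concave law.

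*Keywords:* Curse of dimensionality; Integral transform; Minimax rate; Polynomial approximation; Sufficient dimension reduction

## 1. Introduction

Consider the regression of a response $Y$ on a vector $X\in\mathbb R^p$. The central subspace is the smallest subspace whose orthogonal projection $P$ satisfies

$$Y\perp\!\!\!\perp X\mid PX .$$

The central mean subspace is the smallest one for which $E(Y\mid X)$ is a function of $PX$. We write $\mathcal S$ for whichever is the target and $q$ for its dimension.

Inverse regression [1] estimates $\mathcal S$ under symmetry conditions on $X$. Local smoothing and semiparametric methods [2,3] drop these conditions but need a smooth link. The integral transform method (ITM) of Zeng and Zhu [4], which extends average derivative estimation [5], integrates by parts so that only the density of $X$ has to be estimated. For fixed $p$ it is root-$n$ consistent if, among other conditions, that density has $p+2$ derivatives. Zeng and Zhu report that its performance becomes poor beyond about twenty predictors. They close by proposing to look for transforms and plug-in estimates that suffer less from the dimension.

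Recent high-dimensional theory addresses other settings. For bounded $q$, sharp sample sizes for efficient algorithms are known under normal and spherical predictors [6,7], and there are learning algorithms under log-concave predictors [8]. Gradient outer product methods have been analyzed for smooth links with a known density ratio [9], and through kernel regression under specific designs [10]. Minimax theory with growing $q$ is available for sliced inverse regression [11]. We know of no polynomial sample size bound when the density is unknown and nonparametric, the link is arbitrary, and $q$ may be comparable to $p$. In that case neither nuisance function is low-dimensional.

This article determines the sample size in that case, for the densities described in Section 2. There are three results.

1. Under any of these densities, a function with gradient of unit mean square is approximated by polynomials of degree $k$ with squared error $O(1/k)$, uniformly in $p$.
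2. As a consequence, two polynomial least squares fits estimate the ITM candidate matrix in trace norm. At signal strength $\tau$, they estimate $\mathcal S$ to accuracy $\epsilon$ from $p^{O(1/(\tau\epsilon))}$ observations, for fixed $\tau,\epsilon$, large $p$ and every $q$.
3. For $\sqrt p\le q\le p/2$ and small $\tau,\epsilon$, no estimate improves the order of this exponent, whatever its computing time.

Section 2 sets up the candidate matrix, and Section 3 gives the approximation theory. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for Euclidean and Hilbert norms, including the Frobenius norm of an array. The $L^2$, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. The vector $G\sim N(0,I_p)$ is independent of the data. A density $f$ is $\alpha$-strongly log-concave if $f(x)e^{\alpha|x|^2/2}$ is log-concave.

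## 2. Integral transform and candidate matrix

Let $f$ be the density of $X$ and $g=\nabla\log f$. We use two conditions, with a constant $K\ge1$.

**(A1)** $f>0$, $\log f\in C^2$, and $\|\nabla^2\log f\|_{\rm op}\le K$ everywhere.

**(A2)** For all $s>0$ and $y\in\mathbb R^p$, the density $\pi_{s,y}(x)\propto e^{-|x-y|^2/(2s)}f(x)$ has covariance matrix at most $KI_p$.

Both hold if $K^{-1}I\preceq-\nabla^2\log f\preceq KI$. They hold with $K=1+R^2$ for every mixture of laws $N(\mu,I)$ with $|\mu|\le R$. They are preserved, with the same $K$, by rotations and by joining independent blocks, so $f$ may have $2^p$ modes. No symmetry or linearity condition is involved.

Let $H$ map the response into a separable Hilbert space, with

**(A3)** $E|H(Y)|^4\le1$.

Put $m(x)=E\{H(Y)\mid X=x\}$. For the central mean subspace take $H(y)=y$, after scaling $Y$. For the central subspace take $H(y)=\pi^{-1/4}e^{-(\cdot-y)^2/2}\in L^2(\mathbb R)$. Then (A3) is automatic, and $m(x)$ determines the conditional law of $Y$.

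Fix $\sigma>0$ and let $Z=X+\sigma G$, with density $\rho$. Define

$$\mathcal Tm(z)=-E\Big[m(X)\Big\{g(X)+\frac{z-X}{\sigma^2}\Big\}\,\Big|\,Z=z\Big].\tag{1}$$

If $m$ is smooth and grows polynomially together with its gradient, integration by parts gives $\mathcal Tm(z)=E\{\nabla m(X)\mid Z=z\}$. Definition (1) needs only $m\in L^2(f)$. With $\eta=\mathcal Tm=(\eta_1,\dots,\eta_p)$, the candidate matrix is

$$\mathcal M=\big(E\langle\eta_a(Z),\eta_b(Z)\rangle\big)_{a,b\le p}.$$

The Gaussian-kernel transform of [4] is $\xi=\rho\eta$. The matrix used there is $\int\xi\xi^T$, whereas $\mathcal M=\int\xi\xi^T/\rho$. This normalization keeps the column space and makes the trace bounded in $p$. The next lemma is the exhaustiveness result of [4], stated without differentiability of the link.

**Lemma 1.** *Under (A1)–(A3), $\mathcal S$ exists and equals the column space of $\mathcal M$. Moreover, $\operatorname{tr}\mathcal M=\|\mathcal Tm\|^2\le(K+\sigma^{-2})\|m\|^2$.*

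Let $\lambda_1\ge\dots\ge\lambda_q>0$ be the nonzero eigenvalues of $\mathcal M$. We say that the *signal strength is at least $\tau$* if

$$q\lambda_q\ge\tau.\tag{2}$$

By Lemma 1, a constant $\tau$ is the strongest signal possible. It is attained by the models in Appendix A.5. When $q$ is large each direction carries little signal, so a small operator norm error in $\mathcal M$ would not be enough to estimate $\mathcal S$.

## 3. Polynomial approximation in arbitrary dimension

Let $\mathcal P_k$ be the polynomials on $\mathbb R^p$ of total degree at most $k$. Let $\Pi_k$ and $\Pi_k'$ be the projections onto $\mathcal P_k$ in $L^2(f)$ and $L^2(\rho)$, applied to vectors componentwise.

**Theorem 1.** *Let $\varphi\in C^1(\mathbb R^p)$, with $\varphi$ and $\nabla\varphi$ of polynomial growth. For all $p\ge1$ and $k\ge0$,*

$$\|\varphi-\Pi_k\varphi\|^2\le\frac{\ell}{k+1}\,E|\nabla\varphi(X)|^2\tag{3}$$

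*in each of the following cases:*

*(a) $f$ is $\alpha$-strongly log-concave, $\alpha>0$, and $\ell=1/\alpha$;*

*(b) $f$ satisfies (A1) and (A2), and $\ell=e^{2K^2+1}/(2K)$.*

Part (a) needs no smoothness of $f$. It is sharp for every $k$, with equality for $N(0,I/\alpha)$ and a Hermite polynomial of degree $k+1$.

**Remark 1.** In part (a), $k=0$ is the Brascamp–Lieb inequality [12], and $k=1$ follows from [13]. Milman's spectral comparison [14] gives the analogue of (3) with $\mathcal P_k$ replaced by eigenfunctions of an operator that depends on $f$. The point of (3) is that one known space works for all $f$. Bizeul and Klartag [15] showed that the polynomial approximation rate governs the learning of Lipschitz functions under log-concave laws, and obtained minimax results when it is the Gaussian rate. We know of no earlier proof of that rate for all strongly log-concave laws.

Our proof uses the monotonicity of Rayleigh quotients under Gaussian convolution, due to Klartag and Putterman [16], with curvature bounds of the kind used for heat-flow transport maps [17]. The additional step reads off the degree $k$ from the decay of the flow at infinite time.

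Theorem 1 cannot be applied to $m$, which may be rough. It can be applied to the functions against which (1) integrates $m$.

**Theorem 2.** *Under (A1) and (A2), there is $C=C(K,\sigma)$ such that, for every $m\in L^2(f)$ and $k\ge0$,*

$$\|\mathcal Tm-\Pi_k'\mathcal T\Pi_km\|^2\le\frac{C\|m\|^2}{k+1}.\tag{4}$$

The left side is summed over all $p$ coordinates, yet $C$ does not depend on $p$. The bound holds even when $\Pi_km$ is far from $m$.

## 4. Estimates of the candidate matrix and the subspace

Since $\mathcal T\Pi_km=E(\nabla\Pi_km\mid Z)$, the approximation in (4) consists of two regressions and does not involve $g$. Given an iid sample $(X_i,Y_i)$, $i\le n$, proceed as follows.

1. Regress $H(Y_i)$ on polynomials of degree at most $k$ in $X_i$ by least squares. Call the fit $\hat m$.
2. Generate $Z_i=X_i+\sigma G_i$ with independent standard normal $G_i$. Regress $\nabla\hat m(X_i)$ on polynomials of degree at most $k$ in $Z_i$. Call the fit $\hat\eta$.
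3. Set $\hat{\mathcal M}_{ab}=n^{-1}\sum_i\langle\hat\eta_a(Z_i),\hat\eta_b(Z_i)\rangle$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$.
4. Let $\hat{\mathcal S}$ be spanned by the first $q$ eigenvectors.

This is a smoothed gradient outer product, in the spirit of [2,9,10]. The responses enter only through $\langle H(Y_i),H(Y_j)\rangle$. With the choice of $k$ below, $\dim\mathcal P_k\le n$, so the number of arithmetic operations is polynomial in $n$ and $p$.

As in [4], we measure error by

$$D(\hat{\mathcal S},\mathcal S)=1-\{\operatorname{tr}(\hat PP)/q\}^{1/2},$$

where $\hat P$ and $P$ are the two projections.

**Theorem 3.** *There are $c,C>0$, depending only on $K$ and $\sigma$, with the following property. Assume (A1)–(A3), $p\ge2$ and $2\le n\le e^p$. Put $\epsilon_n=\log p/\log n$ and $k=\lfloor c/\epsilon_n\rfloor$. With probability at least $1-n^{-1/2}$:*

*(a) $\|\hat{\mathcal M}-\mathcal M\|_{\rm tr}\le C\epsilon_n^{1/2}$;*

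*(b) if (2) holds, then*

$$D(\hat{\mathcal S},\mathcal S)\le\frac{C\log p}{\tau\log n};$$

*(c) if (2) holds and $\hat q$ is the largest $j$ with $j\hat\lambda_j\ge\tau/4$ (zero if there is none), then $|\hat q-q|/\max(\hat q,q)\le C\epsilon_n/\tau$.*

For fixed $K$ and $\tau$, the estimate is therefore consistent whenever $\log n/\log p\to\infty$ in this range. This holds uniformly over links and structural dimensions.

## 5. A matching lower bound

The rate in Theorem 3(b) cannot be improved, even for binary responses and well-conditioned strongly log-concave predictors. For such responses the central and central mean subspaces coincide.

**Theorem 4.** *Let $H$ be either choice in Section 2. There are $c,\tau_0,q_0>0$, depending only on $\sigma$, such that the following holds. Suppose that*

$$q_0\le q\le p/2,\qquad q\le n\le\exp(q^{1/4}),\qquad 0<\tau\le\tau_0 .$$

*For every $q$-dimensional estimate $\tilde{\mathcal S}$, possibly randomized, there is a law with $Y\in\{-1,1\}$, $\frac12I\preceq-\nabla^2\log f\preceq2I$, $\dim\mathcal S=q$ and $q\lambda_q\ge\tau$, under which*

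$$\Pr\Big[D(\tilde{\mathcal S},\mathcal S)\ge c\min\Big\{1,\frac{\log q}{\tau\log n}\Big\}\Big]\ge\frac13 .$$

These laws satisfy (A1)–(A3) with $K=2$. Hence, for fixed $K\ge2$, in the range of Theorem 4 with $q\ge\sqrt p$,

$$\inf_{\tilde{\mathcal S}}\ \sup\ E\,D(\tilde{\mathcal S},\mathcal S)\asymp\min\Big\{1,\frac{\log p}{\tau\log n}\Big\},$$

where the supremum is over laws satisfying (A1)–(A3) and (2) with $\dim\mathcal S=q$.

The proof hides a confounder in a smooth random function of some of the predictors. The confounder makes a block of irrelevant predictors look exactly like a block of relevant ones. Correlated perturbations of two nuisance functions were used in [18], and hiding a variable inside the conditioning variables was used in [19]. Here the hiding must be done with a Hessian that is bounded everywhere, uniformly in the dimension.

## 6. Conclusion

Under (A1)–(A3) and a fixed signal strength, the integral transform method reaches any fixed accuracy with a sample size polynomial in $p$. It needs neither a smooth link nor a small structural dimension. For large $q$, the exponent necessarily grows like the reciprocal of the accuracy.

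Condition (A2) excludes heavy tails, and the constant in Theorem 1(b) grows quickly with $K$. The two bounds match only when $\log q$ and $\log p$ are comparable. For small $q$ and smooth links, much faster rates are available.

## Appendix

### A.1. Preliminaries and proof of Lemma 1

Let $X_s=X+\sqrt s\,G$ have density $\rho_s$. The conditional density of $X$ given $X_s=y$ is $\pi_{s,y}$. Denote its mean and covariance by $a_s(y)$ and $\Sigma_s(y)$, and put $\varphi_s(y)=E\{\varphi(X)\mid X_s=y\}$. Differentiation gives

$$\nabla\varphi_s=\frac{\operatorname{cov}\{\varphi(X),X\mid X_s=y\}}{s},\qquad
\nabla\log\rho_s=\frac{a_s-y}{s},\qquad
-\nabla^2\log\rho_s=\frac Is-\frac{\Sigma_s}{s^2}.\tag{5}$$

*Tails and regularity.* The exponential tilts of $\pi_{s,y}$ are the densities $\pi_{s,y'}$. So (A2) bounds the Hessian of its log Laplace transform, and

$$E[e^{v^T(X-a_s(y))}\mid X_s=y]\le e^{K|v|^2/2}.$$

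Apply this to the difference of two independent draws from $\pi_{s,0}$ and let $s\to\infty$. Fatou's lemma and Jensen's inequality give $Ee^{v^T(X-EX)}\le e^{K|v|^2}$. The same limit gives $\operatorname{cov}(X)\preceq KI$.

By (5), $a_s$ is Lipschitz, so all conditional moments grow polynomially in $y$. If $\varphi$ has polynomial growth, the same is therefore true of $\varphi_s$, $\nabla\log\rho_s$ and all their derivatives in $(s,y)$. Also $\rho_s$ has Gaussian decay. These bounds are locally uniform in $s>0$, and they justify the differentiations and integrations by parts below.

*The law of $Z$.* The density $\rho$ satisfies (A1) and (A2) with a constant depending only on $K$ and $\sigma$. Condition (A1) follows from (5). For (A2), let $Z'=Z+\sqrt s\,G'$ with $G'$ an independent copy of $G$. Given $(X,Z')$, the vector $Z$ is normal with covariance at most $\sigma^2I$, and its mean is affine in $X$ with slope $s/(s+\sigma^2)$. Thus $\operatorname{cov}(Z\mid Z')\preceq(K+\sigma^2)I$.

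*Two inequalities.* Under an $\alpha$-strongly log-concave law [12],

$$\operatorname{var}\varphi\le\alpha^{-1}E|\nabla\varphi|^2.\tag{6}$$

Next let $\pi$ be $f$ or $\pi_{s,y}$ under (A1) and (A2), with $\|\nabla^2\log\pi\|_{\rm op}\le B$. For a smooth vector field $w$ whose derivatives of all orders grow polynomially, put $\delta_\pi w=\operatorname{div}w+w^T\nabla\log\pi$. Then $E_\pi(\varphi\,\delta_\pi w)=-E_\pi(w^T\nabla\varphi)$, and

$$\partial_a\delta_\pi w=\delta_\pi(\partial_aw)+\{(\nabla^2\log\pi)w\}_a.\tag{7}$$

Integrating by parts twice,

$$E_\pi(\delta_\pi w)^2=E_\pi\operatorname{tr}\{(\nabla w)^2\}-E_\pi\, w^T(\nabla^2\log\pi)w\le E_\pi|\nabla w|^2+B\,E_\pi|w|^2.\tag{8}$$

**Proof of Lemma 1.** Expanding in an orthonormal basis, we may treat each scalar component of $m$ separately. The expression in braces in (1) is $\nabla\log\pi_{\sigma^2,z}$. By (8) with a constant unit vector $w$ and Cauchy–Schwarz,

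$$|\mathcal Tm(z)|^2\le(K+\sigma^{-2})E(m^2\mid Z=z).$$

This proves the norm bound.

For $v\in\mathbb R^p$, define the tempered distribution $T_v(\phi)=\int m\,\partial_v(\phi f)$. By (1), $-\rho\,v^T\eta$ is the convolution of $T_v$ with a normal density. It vanishes if and only if $T_v=0$. Since $\phi\mapsto\phi f$ is a bijection of $C_c^1$, this is equivalent to $\partial_vm=0$ as a distribution. So the null space of $\mathcal M$ consists of the directions along which $m$ is almost everywhere invariant. Its orthogonal complement is the smallest subspace through which $m$ factors. □

### A.2. Proof of Theorem 1

Note that (A2) also holds in case (a), by (6). Norms and inner products of functions indexed by $s$ are taken in $L^2(\rho_s)$.

*Step 1: curvature.* By (5), (6) and (A2), we have $-\nabla^2\log\rho_s\succeq\kappa(s)I$. In case (a), $\kappa(s)=\alpha/(1+\alpha s)$. In case (b),

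$$\kappa(s)=\begin{cases}-2K,& s\le1/(2K),\\ 1/s-K/s^2,& s>1/(2K).\end{cases}$$

For the first range we used that $\pi_{s,y}$ is $(1/s-K)$-strongly log-concave. Put $\omega(s)=\exp(-\int_0^s\kappa)$. In both cases, direct integration gives

$$\omega(0)=1,\qquad s\,\omega(s)\to\ell\quad(s\to\infty).\tag{9}$$

*Step 2: evolution.* This calculation follows [16]. Let $b=\nabla\log\rho_s$, $L=\Delta+b^T\nabla$ and $\Box=\Delta/2+b^T\nabla$. Both $\rho_s$ and $\varphi_s\rho_s$ solve the heat equation, so $\partial_s\varphi_s=\Box\varphi_s$. For any $F(s,y)$ with the growth properties in A.1,

$$\frac d{ds}\int F\rho_s=\int(\partial_sF-\Box F)\rho_s .$$

Taking $F=\varphi_s\psi_s$ gives

$$\frac d{ds}\langle\varphi_s,\psi_s\rangle=-\langle\nabla\varphi_s,\nabla\psi_s\rangle=\langle L\varphi_s,\psi_s\rangle.\tag{10}$$

Write $\mathcal E_\varphi(s)=\|\nabla\varphi_s\|^2$ and $V=\langle\nabla\varphi_s,-(\nabla^2\log\rho_s)\nabla\varphi_s\rangle$. Taking $F=|\nabla\varphi_s|^2$ gives $\mathcal E_\varphi'=-\|\nabla^2\varphi_s\|^2-2V$. The identity in (8), applied to $\rho_s$ and $w=\nabla\varphi_s$, reads $\|L\varphi_s\|^2=\|\nabla^2\varphi_s\|^2+V$. Hence

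$$\mathcal E_\varphi'\le-\|L\varphi_s\|^2-\kappa\,\mathcal E_\varphi.\tag{11}$$

By (5), Cauchy–Schwarz and (6) for $\pi_{s,y}$, we have $\mathcal E_\varphi(s)\le\{1+O(s)\}E|\nabla\varphi|^2$ as $s\to0$. Dividing (11) by $\omega$ and integrating,

$$\int_0^\infty\|L\varphi_s\|^2\,\omega^{-1}ds\le E|\nabla\varphi|^2.\tag{12}$$

*Step 3: decay at infinity.* Let $r=\varphi-\Pi_k\varphi$, which we may assume is nonzero, and put $N(s)=\|r_s\|^2$. Gaussian convolution is injective, so $N(s)>0$. We claim that

$$N(s)=O(s^{-k-1})\quad(s\to\infty).\tag{13}$$

Constants in this step may depend on $p$, $k$, $f$ and $r$. Only the exponent will be used.

Put $t=s^{-1/2}$ and $e_t(x,z)=\exp(tz^Tx-t^2|x|^2/2)$. With $\gamma$ the standard normal density, $tX_s$ has density $\gamma(z)Ee_t(X,z)$. Therefore

$$N(s)=\int\frac{[E\{r(X)e_t(X,z)\}]^2}{Ee_t(X,z)}\,\gamma(z)\,dz .$$

The Taylor polynomial of $e_t$ of order $k$ in $t$ belongs to $\mathcal P_k$ as a function of $x$, so it is orthogonal to $r$. For $t\le1$, the remainder is at most

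$$Ct^{k+1}(1+|z|+|x|)^{2k+2}e^{t|z||x|}.$$

Since $X$ is sub-Gaussian, the numerator is at most $Ct^{2k+2}(1+|z|)^{4k+4}e^{Ct^2|z|^2}$. By Jensen's inequality, the denominator is at least $e^{-C(1+|z|)}$. Integrating for small $t$ proves (13).

*Step 4: a bound at all times.* Let $R=\mathcal E_r/N$. By (10), $R=-(\log N)'$. Also $\mathcal E_r^2\le\|Lr_s\|^2N$, so (11) gives

$$R'\le-\kappa R+\frac{\mathcal E_r^2-\|Lr_s\|^2N}{N^2}\le-\kappa R .$$

Thus $R/\omega$ is nonincreasing. Fix $s_0>0$. By (9), as $s\to\infty$,

$$\log N(s)\ge\log N(s_0)-\frac{R(s_0)}{\omega(s_0)}\int_{s_0}^s\omega
=-\Big\{\frac{\ell R(s_0)}{\omega(s_0)}+o(1)\Big\}\log s .$$

Comparison with (13) forces $\ell R(s_0)\ge(k+1)\omega(s_0)$. Equivalently, $\omega N\le-\ell N'/(k+1)$ at every time. Since $N\le\|r\|^2$,

$$\int_0^\infty\omega N\,ds\le\frac{\ell\,\|r\|^2}{k+1}.\tag{14}$$

*Step 5: conclusion.* As $s\to0$, $\varphi_s(X_s)\to\varphi(X)$ in $L^2$, because it predicts $\varphi(X)$ at least as well as $\varphi(X_s)$ does. The same holds for $r$. So $\langle\varphi_s,r_s\rangle$ tends to $E\{\varphi(X)r(X)\}=\|r\|^2$ as $s\to0$. By (13) it tends to zero as $s\to\infty$. Now (10), (12) and (14) give

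$$\|r\|^2=-\int_0^\infty\langle L\varphi_s,r_s\rangle\,ds\le(E|\nabla\varphi|^2)^{1/2}\Big(\frac{\ell}{k+1}\Big)^{1/2}\|r\| .\qquad\square$$

### A.3. Proof of Theorem 2

It suffices to treat scalar $m$. By Lemma 1 and density, we may take $m$ bounded. With $r=m-\Pi_km$,

$$\mathcal Tm-\Pi_k'\mathcal T\Pi_km=(I-\Pi_k')\mathcal Tm+\Pi_k'\mathcal Tr.$$

*First term.* Let $\eta=\mathcal Tm$ and $\pi=\pi_{\sigma^2,z}$. For a matrix $A$, put $w(x)=A\{x-a_{\sigma^2}(z)\}$. Differentiating (1) gives

$$\sum_{a,b}A_{ab}\,\partial_b\eta_a(z)=-\sigma^{-2}E_\pi(m\,\delta_\pi w).$$

By (8) and (A2), $E_\pi(\delta_\pi w)^2\le\{1+K(K+\sigma^{-2})\}|A|^2$. Taking the supremum over $|A|=1$ gives $|\nabla\eta(z)|^2\le CE(m^2\mid Z=z)$. Apply Theorem 1(b) under $\rho$ to each $\eta_a$ and sum over $a$. This yields

$$\|(I-\Pi'_k)\eta\|^2\le C\|m\|^2/(k+1).$$

*Second term.* Let $Q$ be a smooth, compactly supported vector field and put $w(x)=EQ(x+\sigma G)$. Gaussian integration by parts gives

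$$E\{Q(Z)^T\mathcal Tr(Z)\}=-E\{r(X)\,\delta_fw(X)\}.\tag{15}$$

Bessel's inequality for the Hermite expansion of $Q(x+\sigma G)$ in $G$ gives

$$|w(x)|^2+\sigma^2|\nabla w(x)|^2+\tfrac12\sigma^4|\nabla^2w(x)|^2\le E|Q(x+\sigma G)|^2 .$$

Together with (7) and (8), this shows that

$$E|\nabla\delta_fw|^2\le2E|\nabla^2w|^2+2K\,E|\nabla w|^2+2K^2E|w|^2\le C\,E|Q(Z)|^2 .$$

Since $r\perp\mathcal P_k$, we may replace $\delta_fw$ by $(I-\Pi_k)\delta_fw$ in (15). Theorem 1(b) then bounds (15) by $C\|r\|\|Q\|/\sqrt{k+1}$. Such fields $Q$ are dense in $L^2(\rho)$, so $\|\mathcal Tr\|^2\le C\|m\|^2/(k+1)$. □

### A.4. Proof of Theorem 3

Let $\eta^{(k)}=\Pi_k'\mathcal T\Pi_km$, and let $\mathcal M_k$ be the candidate matrix formed from it. By Theorem 2,

$$\|\eta-\eta^{(k)}\|^2\le C\epsilon_n.\tag{16}$$

We first show that, with probability at least $1-n^{-1/2}$,

$$\|\hat{\mathcal M}-\mathcal M_k\|_{\rm tr}\le Cn^{-1/8}\le C'\min(\epsilon_n,\epsilon_n^{1/2}).\tag{17}$$

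Both matrices vanish if $k=0$. Taking $c\le1/2$, we may therefore assume $1\le k\le p$. The procedure is translation invariant, so assume $EX=0$.

Let $B(x)$ be the vector of monomials of degree at most $k$. Its length is at most $p^{2k}$. Put

$$\Gamma=EB(X)B(X)^T,\quad\Gamma_*=EB(Z)B(Z)^T,\quad U_a=EB(Z)\partial_aB(X)^T,\quad u=EB(X)H(Y).$$

Then

$$(\mathcal M_k)_{ab}=\langle U_a\Gamma^{-1}u,\ \Gamma_*^{-1}U_b\Gamma^{-1}u\rangle,\tag{18}$$

and $\hat{\mathcal M}$ is the same expression with sample means.

*Conditioning.* We have $E|X|^2\le Kp$, and $E|g(X)|^2\le Kp$ by (8). So with probability at least $1/2$, both $|X|$ and $|g(X)|$ are at most $2\sqrt{Kp}$. Partition $\mathbb R^p$ into cubes of side $1/(Kp)$, and consider the cubes containing such a point. On each of them, $\log f$ stays within $3$ of its value at that point, by (A1). The conditional density on the cube is thus at least $e^{-6}$ times the uniform density.

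Products of rescaled Legendre polynomials form an orthonormal basis of $\mathcal P_k$ for the uniform law on the cube. A factor of degree $j$ has monomial coefficients with absolute sum at most $p^{Cj}$, so for each product this sum is at most $p^{Ck}$. It follows that $|v|^2\le p^{Ck}E\{(v^TB(X))^2\mid X\in\text{cube}\}$ for every $v$. Averaging over these cubes gives $\|\Gamma^{-1}\|_{\rm op}\le p^{Ck}$. The same argument applies to $\Gamma_*$.

*Sampling error.* By sub-Gaussianity and Hölder's inequality, monomials of degree at most $2k$ in $(X,Z)$ have $L^4$ norm at most $(Ck)^k\le p^{Ck}$. Using (A3), choose $\Lambda=p^{C_0k}$ to bound $p$, both inverse norms, and the $L^2$ norm of the random array whose mean is $(\Gamma,\Gamma_*,U_1,\dots,U_p,u)$. Choose $c$ so small that $\Lambda^{11}\le n^{1/8}$.

By Chebyshev's inequality, the sample mean of this array has error at most $\Lambda n^{-1/4}$ with probability at least $1-n^{-1/2}$. On that event, each of the seven factors in the sample version of (18) has norm at most $2\Lambda$ and error at most $2\Lambda^3n^{-1/4}$. Summing over the $p^2$ entries bounds the trace norm error by $C\Lambda^{11}n^{-1/4}$. This proves (17).

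*Part (a).* Let $A$ and $A_k$ be the operators $v\mapsto v^T\eta$ and $v\mapsto v^T\eta^{(k)}$. Then $\mathcal M=A^*A$ and $\mathcal M_k=A_k^*A_k$, and the Hilbert–Schmidt distance between $A$ and $A_k$ is $\|\eta-\eta^{(k)}\|$. Hence

$$\|\mathcal M-\mathcal M_k\|_{\rm tr}\le\|\eta-\eta^{(k)}\|\,(\|\eta\|+\|\eta^{(k)}\|).$$

Now use Lemma 1, (16) and (17).

*Part (b).* The definition of $\hat P$ gives $\operatorname{tr}\{(I-\hat P)\hat{\mathcal M}\}\le\operatorname{tr}\{(I-P)\hat{\mathcal M}\}$. Since $(I-P)\eta=0$, (16) and (17) imply

$$\|(I-\hat P)\eta^{(k)}\|^2\le\|(I-P)\eta^{(k)}\|^2+C\epsilon_n\le C'\epsilon_n .$$

Using (16) again and $\mathcal M\succeq\lambda_qP$,

$$\tau D(\hat{\mathcal S},\mathcal S)\le\lambda_q\{q-\operatorname{tr}(\hat PP)\}\le\|(I-\hat P)\eta\|^2\le C\epsilon_n .$$

*Part (c).* Mirsky's inequality bounds the $\ell^2$ and $\ell^1$ distances between ordered singular values by the Hilbert–Schmidt and trace distances of the operators. Apply it to $A,A_k$ and to $\mathcal M_k,\hat{\mathcal M}$, and use $(\sqrt x-\sqrt y)^2\le|x-y|$. With $\lambda_j=0$ for $j>q$, this gives

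$$\Delta:=\sum_j(\hat\lambda_j^{1/2}-\lambda_j^{1/2})^2\le C\epsilon_n .$$

If $\hat q>q$, then $\Delta\ge(\hat q-q)\tau/(4\hat q)$. If $\hat q<q$, every $j\le q$ with $j>\hat q$ and $j\ge q/2$ has $\hat\lambda_j<\tau/(2q)$, and so contributes at least $\tau/(12q)$ to $\Delta$. There are at least $(q-\hat q)/2$ such indices. In both cases $|\hat q-q|/\max(\hat q,q)\le24\Delta/\tau$. □

### A.5. Proof of Theorem 4

In this section put $k=\lceil6\log n/\log q\rceil$ and $d=\lceil\sqrt q\rceil$. For large $q$ we have $k\le q^{1/4}/2$, so $k^2d\le q/2$. For a constant $c_0\in(0,1)$, let

$$\zeta=\frac{c_0}k\sum_{j=1}^k\sin N_j,\qquad N_j\ \text{iid }N(0,1).$$

This variable is symmetric, and comparison of its second and fourth moments gives $\theta:=E|\zeta|\ge c\,c_0/\sqrt k$.

**Lemma 2.** *In any dimension at least $q/2$ there is a random smooth function $h$ with the following properties.*

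*(i) For every realization, $|h|$, $|\nabla h|$ and $\|\nabla^2h\|_{\rm op}$ are at most $Cc_0$ everywhere, with $C$ absolute.*

*(ii) Let $V_1,\dots,V_n$ be standard normal vectors and $\zeta_1,\dots,\zeta_n$ copies of $\zeta$, all independent of each other and of $h$. The laws of $(V_i,h(V_i))_{i\le n}$ and $(V_i,\zeta_i)_{i\le n}$ are within $1/6$ in total variation, for large $q$.*

**Proof.** Take $k$ groups of $d$ coordinates. Let $z_l\in\mathbb R^{2d}$ list $\cos2\pi\Phi(x_i)$ and $\sin2\pi\Phi(x_i)$ over the $l$th group, where $\Phi$ is the normal distribution function. Then $|z_l|^2=d$, and $Ez_lz_l^T=I/2$ for standard normal $x$. For a tensor $\Xi$ with iid $N(0,1)$ entries, define on $\mathbb R^{2dk}$

$$F(z)=d^{-k/2}\langle\Xi,z_1\otimes\dots\otimes z_k\rangle,\qquad
J(z)=\big((4k)^{-j/2}\nabla^jF(z)\big)_{1\le j\le k}.$$

Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $r=\chi(|J|^2)\sin F$.

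For unit $v$ we have $|\partial_v\nabla^jF|\le|\nabla^{j+1}F|$, and $\nabla^{k+1}F=0$. Therefore $|\partial_vJ|\le2\sqrt k\,|J|$ and $|\partial_v^2J|\le4k|J|$. The same bounds hold for $|\partial_vF|$ and $|\partial_v^2F|$. It follows that, everywhere,

$$|r|\le1,\qquad|\nabla r|\le C\sqrt k,\qquad\|\nabla^2r\|_{\rm op}\le Ck .$$

These bounds persist when $r$ is viewed as a function of $x$, since each coordinate of $z$ depends on one coordinate of $x$ and has bounded first and second derivatives. Take independent copies $r_1,\dots,r_k$ on disjoint sets of coordinates, and set $h=(c_0/k)\sum_jr_j$. The gradients of the summands are orthogonal and the Hessian is block diagonal, which gives (i).

For (ii), fix $x$. For a nonempty set $I\subset\{1,\dots,k\}$, the derivative of $F$ in the groups $I$ has $(2d)^{|I|}$ independent $N(0,d^{-|I|})$ entries. Its squared norm exceeds $2\cdot2^{|I|}$ with probability at most $e^{-d/4}$. If none of these events occurs, then $|\nabla^jF|^2\le2(2k)^j$ for all $j\ge1$, so $|J|^2\le2$. Thus $r=\sin F$ at all $n$ points, except with probability $n2^ke^{-d/4}$.

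Given the $V_i$, the $n$ values of $F$ have law $N(0,\Omega)$, where $\Omega$ has unit diagonal. For $i\ne j$,

$$E\Omega_{ij}^2=(2d)^{-k}\le q^{-k/2}\le n^{-3}.$$

The total variation distance between $N(0,\Omega)$ and $N(0,I)$ is at most $2|\Omega-I|$. This follows from Pinsker's inequality when $|\Omega-I|\le1/2$, and is trivial otherwise. Summing over the $k$ copies bounds the distance in (ii) by

$$k\,(2n^{-1/2}+n2^ke^{-d/4}),$$

which tends to zero as $q\to\infty$, uniformly in the stated range of $n$. □

*Two families of models.* For a block $x$ of $j$ coordinates, define

$$t(x)=\sin\Big\{j^{-1/2}\sum_{i=1}^j(\cos x_i-e^{-1/2})\Big\}-\mu_j,$$

where $\mu_j$ makes the mean zero under the standard normal law. Then $|t|$, $|\nabla t|$ and $\|\nabla^2t\|_{\rm op}$ are at most $2$. Since $t$ is symmetric and even in each coordinate, $E\nabla^2t=\beta_jI$ under that law. With $\psi=\cos N_1-e^{-1/2}$,

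$$\sqrt j\,\beta_j=\sqrt j\operatorname{Im}\Big[E\{(N_1^2-1)e^{i\psi/\sqrt j}\}\,(Ee^{i\psi/\sqrt j})^{j-1}\Big]\to-e^{-(1+\operatorname{var}\psi)/2}.$$

So $\beta_j^2\ge c/j$ for large $j$.

Let $a\le q/4$ be a large integer, specified below. Choose disjoint coordinate blocks $x_0,x_A,x_B,x_C$ of sizes $1,a,a,q-1-a$. This is possible since $q\le p/2$, and the last size is at least $q/2$. Model A has $Y\in\{-1,1\}$ and

$$f(x)=\gamma(x)\{1+h(x_C)t(x_B)\},$$

$$E(Y\mid X=x)=\tfrac16\big[\operatorname{sign}h(x_C)+\theta\,t(x_A)+\{1+t(x_C)\}\sin x_0\big].\tag{19}$$

Model B interchanges the blocks $A$ and $B$. The right side of (19) lies in $[-1,1]$, and $f$ integrates to one because $t$ is centered. Fix $c_0$ small enough that, by Lemma 2(i), $f>0$ and $\frac12I\preceq-\nabla^2\log f\preceq2I$ for every $h$.

*Signal strength.* In model A the vectors $X_0$, $X_A$ and $(X_B,X_C)$ are independent of each other and of the unused coordinates. Each of $X_0,X_A,X_C$ is standard normal. Let $\mathcal S_A$ be the span of these three blocks. It has dimension $q$ and contains $\mathcal S$.

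First take $H(y)=y$. The transforms of the three terms in (19) depend only on $(Z_B,Z_C)$, on $Z_A$, and on $(Z_0,Z_B,Z_C)$, respectively. The last two are conditional means of gradients. For $v=(v_0,v_A,v_C)\in\mathcal S_A$, independence and Gaussian integration by parts give

$$\begin{aligned}
6E\{(v^T\eta)\,v_A^TZ_A\}&=\theta\beta_a|v_A|^2,\\
6E\{(v^T\eta)\,Z_0\,v_C^TZ_C\}&=e^{-1/2}\beta_{q-1-a}|v_C|^2,\\
6E\{(v^T\eta)(Z_0^2-1-\sigma^2)\}&=-e^{-1/2}v_0 .
\end{aligned}$$

Applying Cauchy–Schwarz to each line and averaging,

$$v^T\mathcal Mv\ge c_1\min\{1/(ka),\,1/q\}\,|v|^2,\qquad c_1=c_1(\sigma)>0.$$

For the other choice of $H$, the matrix is multiplied by $|H(1)-H(-1)|^2/4$, which only changes $c_1$. Set $\tau_0=c_1$ and

$$a=\big\lfloor q\min\{1/4,\ c_1/(k\tau)\}\big\rfloor .$$

Then $a\ge\lfloor q/k\rfloor$ is large, as required. For every $h$, model A has $\mathcal S=\mathcal S_A$ and $q\lambda_q\ge\tau$. The same holds for model B with the corresponding subspace $\mathcal S_B$.

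*Indistinguishability.* Given $X_C$ and the value $h(X_C)$, the rest of an observation is drawn from a kernel that does not otherwise depend on $h$. Replace that value by an independent copy of $\zeta$. Since $E\zeta=E\operatorname{sign}\zeta=0$ and $E|\zeta|=\theta$, the resulting observation has density

$$\frac{\gamma(x)}2\Big(1+\frac y6\big[\theta\,t(x_A)+\theta\,t(x_B)+\{1+t(x_C)\}\sin x_0\big]\Big).$$

This is the same for both models. By Lemma 2(ii), the laws of the sample under models A and B, each averaged over $h$, are within $1/3$ in total variation.

Finally, the projections onto $\mathcal S_A$ and $\mathcal S_B$ satisfy $|P_A-P_B|^2=2a$. For subspaces of dimension $q$, $D(\tilde{\mathcal S},\mathcal S)\ge|\tilde P-P|^2/(4q)$. By the triangle inequality, the events $D(\tilde{\mathcal S},\mathcal S_A)<a/(8q)$ and $D(\tilde{\mathcal S},\mathcal S_B)<a/(8q)$ are disjoint. So under one of the two averaged laws, and hence under some realization of $h$, the error is at least $a/(8q)$ with probability at least $1/3$. Since $k\le7\log n/\log q$, the theorem follows. □

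## References

[1] K.-C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–342.

[2] Y. Xia, H. Tong, W.K. Li, L.-X. Zhu, An adaptive estimation of dimension reduction space, J. R. Stat. Soc. B 64 (2002) 363–410.

[3] Y. Ma, L. Zhu, Efficient estimation in sufficient dimension reduction, Ann. Statist. 41 (2013) 250–268.

[4] P. Zeng, Y. Zhu, An integral transform method for estimating the central mean and central subspaces, J. Multivariate Anal. 101 (2010) 271–290.

[5] W. Härdle, T.M. Stoker, Investigating smooth multiple regression by the method of average derivatives, J. Amer. Statist. Assoc. 84 (1989) 986–995.

[6] A. Damian, J.D. Lee, J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, arXiv:2506.05500, 2025.

[7] H. Latourelle-Vigeant, T. Misiakiewicz, Statistical-computational trade-offs in learning multi-index models via harmonic analysis, arXiv:2602.09959, 2026.

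[8] I. Diakonikolas, D.M. Kane, M. Ma, Robust learning of multi-index models under logconcave distributions via weak partial learners, arXiv:2610.41961, 2026.

[9] G. Yuan, M. Xu, S. Kpotufe, D. Hsu, Efficient estimation of the central mean subspace via smoothed gradient outer products, arXiv:2312.15469.

[10] L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel, Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models, arXiv:2605.15082, 2026.

[11] D. Huang, S. Tian, Q. Lin, On the structural dimension of sliced inverse regression, arXiv:2305.04340, 2023.

[12] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976) 366–389.

[13] D. Cordero-Erausquin, M. Fradelizi, B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, J. Funct. Anal. 214 (2004) 410–427.

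[14] E. Milman, Spectral estimates, contractions and hypercontractivity, J. Spectr. Theory 8 (2018) 669–714.

[15] P. Bizeul, B. Klartag, Entropy and learning of Lipschitz functions under log-concave measures, preprint, 2025.

[16] B. Klartag, E. Putterman, Spectral monotonicity under Gaussian convolution, Ann. Fac. Sci. Toulouse Math. 32 (2023) 939–967.

[17] Y.-H. Kim, E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow, Math. Ann. 354 (2012) 827–862.

[18] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

[19] R.D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, Ann. Statist. 48 (2020) 1514–1538.
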